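# TERMINAL WEIGHTS IN EULERIAN MULTIFLOWS: A TRICHOTOMY FOR TWO COMMODITIES AND A CONJECTURE OF SADLI AND SEBŐ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karzanov–Lomonosov theorem gives an integer maximum multiflow in an eulerian network when the commodity graph is determined by two partitions of the terminals. Karzanov, and Frank, Karzanov and Sebő, derived it by maximizing the all-unit objective over the intersection of two greedy-polyhedra. Sadli and Sebő conjectured that, when all degrees are even, integrality holds for every linear objective.

We disprove the conjecture and classify the terminal weights for two commodities, each with any number of sources and sinks. Call a commodity uniform if all its useful paths have the same weight. In networks with all degrees even there are three cases. An integer optimum always exists exactly when one commodity is uniform, with path weight $d$, and the levels (signed terminal weights) of the other meet at most two residue classes modulo $d$. If one commodity is uniform and this condition fails, a best integer multiflow can still be found in strongly polynomial time. If neither is uniform, the integer problem is NP-hard.

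For an arbitrary commodity graph without isolated vertices, whose vertices may be represented by several terminals, integrality for all weights holds exactly when the graph is complete multipartite. For every other such graph the integer problem is NP-hard.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, and let $c:E\to\mathbf Z_+$ be capacities. Write $\delta X$ for the set of edges leaving $X\subseteq V$. We call the network *eulerian* if $c(\delta\{v\})$ is even for every vertex $v$, terminals included.

Let $H=(T,U)$ be a commodity graph on a set $T\subseteq V$ of terminals. A *multiflow* $\lambda$ assigns nonnegative values, within the capacities, to paths whose ends form an edge of $H$. Paths may pass through other terminals. Let $r_\lambda(s)$ be the total value of the paths ending at $s$. For $w:T\to\mathbf R$ we consider the problem

$$\text{maximize }\sum_{s\in T}w(s)\,r_\lambda(s)\ \text{ over all multiflows }\lambda. \tag{1}$$

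Thus a path from $s$ to $t$ has weight $w(s)+w(t)$. The *integer problem* is (1) restricted to integer $\lambda$.

Suppose that $\mathcal A_1,\mathcal A_2$ are partitions of $T$, and that $st\in U$ exactly when both partitions separate $s$ from $t$. Karzanov and Lomonosov [KL] proved that in an eulerian network (1) has an integer optimal solution for $w\equiv1$. This contains the two-commodity theorem of Rothschild and Whinston [RW], which strengthens that of Hu [Hu].

The proofs in [Ka] and [FKS] first choose the vector $r_\lambda$ and then route it. The possible vectors form the polytope $Q_1\cap Q_2$, where

$$Q_i:=\{r\in\mathbf R_+^T:\ r(X\cap A)-r((X\cap T)-A)\le c(\delta X)\ \text{ for } X\subseteq V,\ A\in\mathcal A_i\}. \tag{2}$$

Each $Q_i$ is a greedy-polyhedron, that is, a bisubmodular polyhedron. In an eulerian network the following hold [Ka, Section 4], [FKS], [SS].

(3) The vertices of each $Q_i$ are even vectors, and those of $Q_1\cap Q_2$ are integer vectors. Every even vector of $Q_1\cap Q_2$ is $r_\lambda$ for an integer multiflow $\lambda$.

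A vertex of the intersection can have odd entries. For $w\equiv1$ this difficulty is overcome in [Ka] and [FKS] by rounding separately in the two polyhedra. Sadli and Sebő [SS, Conjecture 5] conjectured that every vertex is realized by an integer multiflow. Equivalently, (1) would have an integer optimal solution for every $w$. They also suggested that the integer problem might be solvable in polynomial time regardless of the conjecture.

Our main result determines what happens for two commodities. Here every terminal is a *source* or a *sink* of commodity 1 or 2, and $H$ joins each source to each sink of the same commodity. This is the case of two partitions with two classes each.

Define the *level* of a terminal by $a(s):=w(s)$ for a source and $a(s):=-w(s)$ for a sink. A path from a source $s$ to a sink $t$ then has weight $a(s)-a(t)$.

**Definition.** A *scheme* consists of four finite nonempty sets $\Lambda_1^+,\Lambda_1^-,\Lambda_2^+,\Lambda_2^-\subset\mathbf R$. In a network *over* the scheme, the sources of commodity $i$ have levels in $\Lambda_i^+$ and its sinks have levels in $\Lambda_i^-$. Any number of terminals may have the same level. Put

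$$l_i:=\min\Lambda_i^-,\qquad m_i:=\max\Lambda_i^+,\qquad d_i:=m_i-l_i,\qquad L_i:=(\Lambda_i^+\cup\Lambda_i^-)\cap[l_i,m_i].$$

Commodity $i$ is *uniform* if $L_i=\{l_i,m_i\}$.

If $d_i\le0$, no path of commodity $i$ has positive weight, and (1) is a one-commodity problem. We therefore assume $d_1,d_2>0$. Up to renumbering the commodities, every such scheme falls under exactly one case of the following theorem.

**Theorem 1.** *Consider eulerian networks over a scheme with $d_1,d_2>0$.*

*(i) If commodity 2 is uniform and $L_1$ meets at most two residue classes modulo $d_2$, then (1) always has an integer optimal solution.*

*(ii) If commodity 2 is uniform and $L_1$ meets at least three residue classes modulo $d_2$, then (1) has no integer optimal solution in some network with unit capacities. The integer problem is nevertheless solvable in strongly polynomial time, even with rational levels as part of the input.*

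*(iii) If neither commodity is uniform, then (1) has no integer optimal solution in some network with unit capacities. For each fixed scheme of this kind, it is NP-hard to decide whether such a network has one. In particular, the integer problem is NP-hard.*

For example, let the sources of commodity 1 have weight 0 and its sinks have weight 1 or 2. Let every path of commodity 2 have weight $d>0$. Then $L_1=\{-2,-1,0\}$. So integrality holds for $d=2,1,\frac23,\frac12,\dots$, that is, when $2/d$ is an integer, and fails for every other $d$.

**Corollary 2.** *The conjecture of Sadli and Sebő is false. Moreover, for any fixed $0\le\alpha<\beta$, the integer problem for two commodities in eulerian networks is NP-hard when all weights belong to $\{\alpha,\beta\}$.*

Indeed, in the latter case both sets $L_i$ equal $\{\pm\alpha,\pm\beta\}$, and (iii) applies. So the Karzanov–Lomonosov theorem does not extend to two distinct nonnegative weights, however close they are. A counterexample with ten vertices is given in Section 4.

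For general commodity graphs we classify the graphs rather than the individual weights. A network has *pattern* $H_0$ if its terminals are mapped to vertices of $H_0$, and two terminals are joined in $H$ exactly when their images are adjacent.

**Theorem 3.** *Let $H_0$ be a graph without isolated vertices, and consider eulerian networks with pattern $H_0$. If $H_0$ is complete multipartite, then (1) has an integer optimal solution for every $w$. Otherwise this fails, and deciding whether (1) has an integer optimal solution is NP-hard, even for unit capacities and weights in $\{0,1,2,3,4\}$.*

The first assertion is known; it follows from (3). The second is new. We do not obtain a weight-by-weight classification for partitions with more than two classes.

The closest earlier work is the following. Without a parity assumption, integer two-commodity flow is NP-complete [EIS], and Hirai and Pap [HP] separated the tractable weights on pairs of terminals from the hard ones. For eulerian networks, Hirai [Hi] gave geometric sufficient conditions for integrality with general weights on pairs. These may cover instances of (i). His use of planar potentials and orientations is the nearest antecedent of our construction for (ii).

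Passing to the sum and difference of two flows is classical [Sa]. A reduction to matching was used for a different eulerian path problem by Ilani, Korach and Lomonosov [IKL].

Section 2 gives the algorithm, and Section 3 proves (i). The negative parts of Theorem 1 are proved in Section 4, and Theorem 3 in Section 5.

## 2. Even solutions and the algorithm

A source of commodity $i$ with level at most $l_i$ lies at the end of no path of positive weight. The same holds for a sink with level at least $m_i$. We regard such terminals as ordinary vertices, which changes neither the fractional nor the integer optimum. All remaining levels of commodity $i$ belong to $L_i$. If the commodity is uniform, its sources have level $m_i$ and its sinks have level $l_i$.

Orient the edges arbitrarily. For $f:E\to\mathbf R$, let $\operatorname{div}f(v)$ be the outflow minus the inflow at $v$. A *pair* consists of $f_1,f_2:E\to\mathbf R$ with $|f_1|+|f_2|\le c$.

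Call a pair *proper* if $\operatorname{div}f_i$ is nonnegative at the sources of commodity $i$, nonpositive at its sinks, and zero elsewhere. Every multiflow gives a proper pair.We shall also assign a value to pairs that are not proper. Put $a_i^+(v):=a(v)$ if $v$ is a source of commodity $i$, and $a_i^+(v):=l_i$ otherwise. Put $a_i^-(v):=a(v)$ if $v$ is a sink of commodity $i$, and $a_i^-(v):=m_i$ otherwise. Both numbers belong to $L_i$, and $a_i^+(v)\le a_i^-(v)$. Define the concave functions

$$g_{i,v}(z):=\begin{cases}a_i^+(v)\,z&\text{for }z\ge0,\\ a_i^-(v)\,z&\text{for }z\le0.\end{cases}$$

The *value* of a pair is $\sum_{i,v}g_{i,v}(\operatorname{div}f_i(v))$.

**Claim 1.** *The maximum value of a pair equals the optimum of (1). The maximum value of an integer pair equals the optimum of the integer problem.*

*Proof.* A multiflow gives a pair of the same value. Conversely, decompose $f_i$ into circuits and paths, each path going from a vertex of positive divergence to one of negative divergence. The decomposition can be taken integer if $f_i$ is integer.

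A unit of flow from $u$ to $v$ contributes $a_i^+(u)-a_i^-(v)$ to the value. This is the weight of the path if $u$ is a source and $v$ is a sink of commodity $i$. Otherwise it is nonpositive, and we discard the path. •

Call an integer pair *even* if $f_1+f_2\equiv c\pmod2$ on every edge.

**Claim 2.** *If commodity 2 is uniform, then some even pair attains the optimum of the integer problem.*

*Proof.* Take the proper pair of a best integer multiflow. Let $J$ be the set of edges on which $c-f_1-f_2$ is odd. Each edge of $J$ has at least one unit of unused capacity.

Since the network is eulerian, a vertex has odd degree in $J$ exactly when $\operatorname{div}f_1+\operatorname{div}f_2$ is odd there. Such a vertex is a terminal. Its own commodity has nonzero divergence, and the other has zero divergence. Decompose $J$ into circuits and paths so that each such vertex is an end of exactly one path.

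We send one more unit along every member of the decomposition, without decreasing the value. On a circuit we use either commodity. Consider a path with ends $u,v$.

If both are terminals of commodity $i$, then $g_{i,u}$ and $g_{i,v}$ are linear within distance 1 of the current divergences. Sending commodity $i$ in the two possible directions therefore changes the value by opposite amounts. Choose a direction with nonnegative change.

Otherwise let $u$ belong to commodity 2 and $v$ to commodity 1. If $u$ is a source, send commodity 2 from $u$ to $v$; the change is $m_2-m_2=0$. If $u$ is a sink, send it from $v$ to $u$; the change is $l_2-l_2=0$.

The resulting pair is even. •

We now describe the best even pair by an integer program. The edges of odd capacity form a union of edge-disjoint circuits. Hence there is $\varphi_0:E\to\{0,\pm1\}$ with $\operatorname{div}\varphi_0=0$ and $\varphi_0\equiv c\pmod2$. Write

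$$f_1+f_2=\varphi_0+2\xi,\qquad f_1-f_2=\varphi_0+2\eta.$$

The capacity constraints become

$$\tfrac12(-c-\varphi_0)\le\xi,\eta\le\tfrac12(c-\varphi_0), \tag{4}$$

with integer bounds. The pair is even exactly when $\xi$ and $\eta$ are integer. Also,

$$\operatorname{div}f_1=\operatorname{div}\xi+\operatorname{div}\eta,\qquad \operatorname{div}f_2=\operatorname{div}\xi-\operatorname{div}\eta.$$

For $k=(k',k'')\in\mathbf R^2$ put

$$F_v(k):=g_{1,v}(k'+k'')+g_{2,v}(k'-k'').$$

Let $K$ be the set of the eight nonzero vectors in $\{0,\pm1\}^2$. Consider the program

$$\begin{aligned}&\text{maximize }\sum_{v\in V}\sum_{k\in K}F_v(k)\,n_{v,k}\quad\text{subject to (4), } n\ge0,\text{ and}\\ &\big(\operatorname{div}\xi(v),\operatorname{div}\eta(v)\big)=\sum_{k\in K}n_{v,k}\,k\quad\text{for }v\in V.\end{aligned} \tag{5}$$

**Claim 3.** *The optimum of (5) equals that of (1). Its integer optimum is the maximum value of an even pair.*

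*Proof.* The function $F_v$ is concave and positively homogeneous, so

$$\sum_k n_{v,k}F_v(k)\le F_v\Big(\sum_k n_{v,k}k\Big).$$

It is linear on each of the four cones bounded by the diagonals of the plane. Every vector of such a cone is a nonnegative combination of the three members of $K$ in that cone, and an integer vector is an integer combination. For instance, if $k'\ge k''\ge0$, then $k=k''(1,1)+(k'-k'')(1,0)$.

Thus, for fixed $\xi,\eta$, the best choice of $n$ gives the value of the pair. This choice can be taken integer when $\xi,\eta$ are integer. Now apply Claim 1. •

Every column of the equations in (5) has at most two nonzero entries, each equal to $\pm1$. An integer program with such a matrix and bounds on the variables is a matching problem in a bidirected graph [EJ]. It is solvable in strongly polynomial time [Sch, Chapter 36].

When commodity 2 is uniform, we solve (5) in integers and decompose the resulting pair as in Claim 1. By Claims 2 and 3, this gives a best integer multiflow. The algorithmic assertion of Theorem 1 is proved.

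## 3. Dual solutions and integrality

*Proof of Theorem 1(i).* Adding a constant to all levels of one commodity changes no path weight. So assume $l_2=0$, and write $d:=d_2$. Then $L_2=\{0,d\}$. Choose $\alpha,\beta$ with $L_1\subseteq\{\alpha,\beta\}+d\mathbf Z$. By Claims 1 and 3, it suffices to find an integer optimal solution of (5).

Denote the two equations at $v$ by $v'$ and $v''$. Take a basic optimal solution and optimal dual multipliers $\pi(v'),\pi(v'')$. They satisfy

$$F_v(k)\le k'\pi(v')+k''\pi(v'')\qquad\text{for }v\in V,\ k\in K. \tag{6}$$

Call the column $(v,k)$ *tight* if equality holds. By complementary slackness, $n_{v,k}>0$ only for tight columns. Moreover, $\pi(u')=\pi(v')$ whenever $\xi(uv)$ is strictly between its bounds, and similarly for $\eta$.

Put

$$p(v):=\tfrac12\big(\pi(v')+\pi(v'')\big),\qquad q(v):=\tfrac12\big(\pi(v')-\pi(v'')\big).$$

For $k=\pm(1,1)$ and $k=\pm(1,-1)$, respectively, (6) says

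$$a_1^+(v)\le p(v)\le a_1^-(v),\qquad a_2^+(v)\le q(v)\le a_2^-(v). \tag{7}$$

Consider the columns whose variables are not integer. They are linearly independent, because the solution is basic and the bounds are integer. So they meet at least as many rows as there are columns. On the other hand, each row they meet contains at least two of them, and each column meets at most two rows. Equality therefore holds throughout: regarded as edges between rows, these columns form disjoint circuits.

The matrix of such a circuit is nonsingular exactly when an odd number of its columns have two entries of the same sign. In (5) these are the columns with $k=\pm(1,1)$. Hence:

(8) Every circuit contains an odd number of columns with $k=\pm(1,1)$.

Following the equations around a circuit shows that each of its variables is congruent to its own negative modulo 1. So each is half an odd integer.

**Claim 4.** *Every circuit contains a row that is met by a tight column $(v,k)$ with $k\in\{\pm(1,0),\pm(0,1)\}$.*

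*Proof.* Follow the multiplier $\pi$ around the circuit, modulo $2d$.

A column of $\xi$ or $\eta$ does not change it. A column with $k=\pm(1,-1)$ is tight, so $q(v)\in\{0,d\}$ by (7). Then $\pi(v')-\pi(v'')=2q(v)\equiv0$, and again there is no change.

A column with $k=\pm(1,1)$ has $p(v)\in L_1$. So $\pi(v')+\pi(v'')$ is congruent to $2\alpha$ or $2\beta$. Such a column applies one of the two involutions

$$z\mapsto2\alpha-z,\qquad z\mapsto2\beta-z$$

of $\mathbf R/2d\mathbf Z$.

Join each point of $\mathbf R/2d\mathbf Z$ to its images under these involutions. Apart from loops, the resulting graph is a union of two matchings, and is therefore bipartite. By (8), the circuit gives a closed walk of odd length in this graph. The walk must use a loop.

Thus the circuit has a column $(v,k)$ with $k=\pm(1,1)$ and $\pi(v')\equiv\pi(v'')\pmod{2d}$. For this vertex $q(v)\in d\mathbf Z$. Since $a_2^+(v),a_2^-(v)\in\{0,d\}$, one of the inequalities for $q(v)$ in (7) is an equality. So a column $(v,\bar k)$ with $\bar k=\pm(1,-1)$ is tight as well.

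The function $F_v$ is linear on the cone spanned by $k$ and $\bar k$. Hence the column $(v,\frac12(k+\bar k))$ is tight. It meets just one of $v',v''$, and both rows lie on the circuit. •

For each circuit, increase the variable of the column from Claim 4 by 1. This disturbs one equation by 1.

Starting at that row, change the variables of the circuit by $\pm\frac12$, choosing the signs so that the changes cancel in each subsequent row. By nonsingularity they do not cancel in the starting row, where they add up to $\pm1$. Reverse all these signs if necessary, so that the disturbed equation is restored.

All bounds remain satisfied, since they are integer. Complementary slackness is preserved. After every circuit has been treated, the solution is integer and optimal. •

## 4. Networks without integer optimal solutions

All capacities in this section equal 1. Assign to each vertex a point $(p(v),q(v))$ of the plane so that $p(s)=a(s)$ for terminals of commodity 1 and $q(s)=a(s)$ for terminals of commodity 2. For an edge $e$ directed from $u$ to $v$, put

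$$\Delta p(e):=p(u)-p(v),\qquad \Delta q(e):=q(u)-q(v),\qquad \operatorname{len}(e):=\max\{|\Delta p(e)|,|\Delta q(e)|\}.$$

The value of a proper pair is

$$\sum_{e\in E}\big(f_1(e)\Delta p(e)+f_2(e)\Delta q(e)\big)\le\sum_{e\in E}\operatorname{len}(e). \tag{9}$$

Call a proper pair *exact* if equality holds. This means that every edge of positive length is saturated, and that each commodity using it descends by the full length of the edge in its own coordinate. If an exact pair exists, then (1) has an integer optimal solution if and only if an integer exact pair exists.

We use special terminals called *pins*. A source pin of commodity $i$ has level $m_i$, and a sink pin has level $l_i$. Along an edge at a pin only the $i$th coordinate changes. It strictly decreases away from a source pin and towards a sink pin. Thus, in an exact pair, each such edge carries one unit of commodity $i$ in a prescribed direction.

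It suffices to construct networks in which all vertices other than pins have even degree. Indeed, take two copies and identify corresponding pins. The resulting network is eulerian. Since the flows on the edges at pins are prescribed, its exact pairs are precisely those that are exact on both copies. We call this operation *doubling*.

*Proof of the negative assertion of Theorem 1(ii).* Again let $l_2=0$ and $d:=d_2$. Choose $\alpha<\beta<\gamma$ in $L_1$, pairwise incongruent modulo $d$. Draw the broken line through

$$(\alpha,\beta-\gamma),\quad(\beta,\alpha-\gamma),\quad(\gamma,\alpha-\beta),\quad(\alpha,\gamma-\beta).$$

Its segments have slopes $-1,1,-1$. Fold it into the strip $0\le q\le d$ by replacing each height with its distance to $2d\mathbf Z$. The first and last heights are opposite, so the result is a closed polygon, possibly self-intersecting. All its sides have slope $\pm1$.

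The polygon has three *main corners* $v_\alpha,v_\beta,v_\gamma$, with the indicated first coordinates. By incongruence, they lie strictly inside the strip. Its other corners arise from folding and have height $0$ or $d$; call them *wall corners*. The two sides at a corner behave as follows.

- At $v_\alpha$ and $v_\gamma$, one side goes up and the other goes down.
- At $v_\beta$, one side goes left and the other goes right. Either both go up or both go down.
- At a wall corner, one side goes left and the other goes right. Both go into the strip.

Take a circuit whose vertices are the corners and whose edges are the sides. Make each wall corner of height $d$ a source of commodity 2, and each of height 0 a sink.

Make each main corner a terminal of commodity 1 with level equal to its first coordinate. The scheme allows it to be either a source of level greater than $l_1$ or a sink of level less than $m_1$. In the first case join it to a new sink pin of commodity 1, and in the second case to a new source pin. Use two parallel edges at $v_\alpha$ and $v_\gamma$, and one edge at $v_\beta$.

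Finally, join $v_\beta$ by one edge to a new pin of commodity 2. This is a source pin if the sides at $v_\beta$ go down, and a sink pin otherwise. All corners now have even degree.

Send half a unit of each commodity along every side, in the direction in which its coordinate decreases. Send the prescribed units along the edges at pins. Commodity 1 is conserved at the wall corners, and commodity 2 is conserved at the main corners. The divergence of commodity 2 at each wall corner has the required sign.

For commodity 1, the sides contribute $\pm1$ to the divergence at $v_\alpha$ and $v_\gamma$, while the pins contribute two units of the required sign. At $v_\beta$ the sides contribute 0 and the pin contributes one unit of the required sign. So the pair is proper, and it is exact.

Suppose there is an integer exact pair. Then every side carries one unit of exactly one commodity. At a wall corner, conservation of commodity 1 forces the two sides to carry the same commodity. At $v_\alpha$ and $v_\gamma$, conservation of commodity 2 does the same. Hence all sides carry the same commodity.

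But conservation of commodity 2 at $v_\beta$ requires exactly one of its two sides to carry commodity 2. This is a contradiction. Doubling completes the proof. •

**Example.** For $(\alpha,\beta,\gamma)=(-2,-1,0)$ and $d=3$, the polygon is a square, and the pins at $v_\alpha,v_\gamma$ can be omitted. Take a circuit $u,t,v,s$ and join $t$ to two pins $z_1,z_2$, with the following data.

| Vertex | Role | Weight | Point |
|---|---|---|---|
| $u$ | source of commodity 1 | 0 | $(0,1)$ |
| $t$ | sink of commodity 1 | 1 | $(-1,2)$ |
| $v$ | sink of commodity 1 | 2 | $(-2,1)$ |
| $s$ | sink of commodity 2 | 0 | $(-1,0)$ |
| $z_1$ | source of commodity 1 | 0 | $(0,2)$ |
| $z_2$ | source of commodity 2 | 3 | $(-1,3)$ |

Send one unit from $z_1$ to $t$. Send one unit from $u$ to $v$ and one from $z_2$ to $s$, each split equally between the two routes. Doubling gives an eulerian graph with ten vertices and twelve edges. Its fractional optimum is 12, and by the argument above no integer multiflow attains this value.

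Consequently, some vertex of $Q_1\cap Q_2$ is not realized by edge-disjoint paths. This remains true if paths are forbidden to pass through terminals.

For (iii) we need a form of the two-commodity problem in which parity fails at only two vertices.

**Claim 5.** *From a 3-CNF formula one can construct, in polynomial time, an eulerian graph $G_0$, two vertices $x,y$, and integer vectors $b_1,b_2$ with the following properties.*

*(a) $b_1+b_2$ is odd exactly at $x$ and $y$.*

*(b) There is a pair with $\operatorname{div}f_i=b_i$ for $i=1,2$.*

*(c) There is an integer such pair if and only if the formula is satisfiable.*

*Proof.* Let the formula have $N$ variables. Take vertices $x=o_0,o_1,\dots,o_N=y$. Join $o_{j-1}$ to $o_j$ by two internally disjoint *routes*, one for each literal of the $j$th variable. On the route of a literal, mark one inner vertex for each clause containing that literal. Choose the routes so that no two marked vertices are adjacent.

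For each clause add a vertex, and join it by two parallel edges to each of its marked vertices. Add a vertex $\omega$, and join it by six parallel edges to each unmarked vertex of the routes. The resulting graph $G_0$ is eulerian.

Direct the routes from $x$ towards $y$. Direct the remaining edges towards the clause vertices and $\omega$. This orientation is acyclic.

Let $\mathbf 1$ be the all-unit function on the edges, and write $\chi$ for incidence vectors. Put

$$z':=\operatorname{div}\mathbf 1-\chi_x+\chi_y.$$

Let $z''$ equal 2 at each clause vertex, 1 at $x$ and $y$, and 0 at the other vertices of the routes. Choose $z''(\omega)$ so that the entries sum to zero. Both vectors are odd exactly at $x,y$. Thus

$$b_1:=\tfrac12(z'+z''),\qquad b_2:=\tfrac12(z'-z'')$$

are integer and satisfy (a).

Through $\varphi=f_1+f_2$ and $\psi=f_1-f_2$, the required pairs correspond to functions with

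$$|\varphi|,|\psi|\le1,\qquad\operatorname{div}\varphi=z',\qquad\operatorname{div}\psi=z''. \tag{10}$$

The pair is integer exactly when $\varphi,\psi$ are integer and have the same support.

To prove (b), let $\varphi$ be $\frac12$ on the routes and 1 elsewhere. To construct $\psi$, choose a marked vertex for each clause. Send two units to it from the clause vertex, then one unit along each of its two route edges, and then both units directly to $\omega$. Also send one unit from each of $x,y$ to $\omega$. An unmarked vertex sends at most five units to $\omega$, so (10) holds.

Suppose now that an integer pair exists. Then $\mathbf 1-\varphi$ is a nonnegative integer flow of value 1 from $x$ to $y$ in an acyclic digraph. Hence it is the incidence vector of a directed path $P$. This path uses one route of each variable, and both $\varphi$ and $\psi$ vanish on it.

Make the literals whose routes are used by $P$ false. If some clause is not satisfied, let $X$ consist of its vertex and its marked vertices. Then $\delta X\subseteq P$, so $\psi$ vanishes on $\delta X$. This contradicts $z''(X)=2$.

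Conversely, given a satisfying assignment, let $P$ follow the routes of the false literals, and put $\varphi:=\mathbf 1-\chi_P$. Construct $\psi$ as above, choosing each marked vertex off $P$. At every vertex, both the degree in $G_0-E(P)$ and the number of edges used by $\psi$ have the parity of $z''$. So the unused edges outside $P$ split into circuits. After one unit of $\psi$ is sent around each of them, $\varphi$ and $\psi$ have the same support. This proves (c). •

*Proof of Theorem 1(iii).* Choose $\alpha\in L_1$ and $\beta\in L_2$ with $l_1<\alpha<m_1$ and $l_2<\beta<m_2$. Place every vertex of the graph $G_0$ of Claim 5 at $(\alpha,\beta)$. Add four pins, at

$$(m_1,\beta),\quad(l_1,\beta),\quad(\alpha,m_2),\quad(\alpha,l_2).$$

If $b_i(v)>0$, join $v$ to the source pin of commodity $i$ by $b_i(v)$ edges. If $b_i(v)<0$, join it to the sink pin by $-b_i(v)$ edges.

Make $x$ a terminal of commodity 1 with level $\alpha$, in a role permitted by the scheme. If it is a source, add one more edge from $x$ to the sink pin of commodity 1. If it is a sink, add one to the source pin. In the same way, make $y$ a terminal of commodity 2 with level $\beta$ and give it one more edge. By (a), all vertices of $G_0$ now have even degree.

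A pair in $G_0$ with divergences $b_1,b_2$ extends to an exact pair, in which $x$ and $y$ each supply or absorb the unit on their extra edge.

Conversely, restrict an exact pair to $G_0$. Then $\operatorname{div}f_1=b_1$ at every vertex other than $x$. The equality holds at $x$ too, since both sides sum to zero. Similarly, $\operatorname{div}f_2=b_2$.

By Claim 5, an exact pair always exists, and an integer one exists exactly when the formula is satisfiable. Doubling gives the required eulerian network, of polynomial size. An unsatisfiable formula gives a network without an integer optimal solution. •

**Remark.** For $w\equiv1$ the Karzanov–Lomonosov theorem needs even degrees only at nonterminal vertices. For Theorem 1 the parity of the terminals matters. Without it, one non-uniform commodity already makes the integer problem NP-hard.

To see this, suppose that the scheme has a source level $\alpha$ with $l_1<\alpha<m_1$; the case of a sink is symmetric. Place $G_0$ at a point $(p,q)$ with $\alpha<p<m_1$ and $l_2<q<m_2$, and attach pins according to $b_1,b_2$. Instead of making $x,y$ terminals, join each by one edge of length zero to a new source of level $\alpha$. A path from such a source has weight less than its length. So it is not used by any multiflow attaining the bound in (9), and the same reduction applies.

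## 5. Arbitrary commodity graphs

*Proof of Theorem 3.* If $H_0$ is complete multipartite, then $H$ is determined by a single partition. Take $\mathcal A_1=\mathcal A_2$ in (2). By (3), every vertex of $Q_1=Q_2$ is even and is realized by an integer multiflow. This proves the first assertion.

Otherwise nonadjacency in $H_0$ is not transitive. So there are an edge $tt'$ and a third vertex $s$ adjacent to neither $t$ nor $t'$. Let $s'$ be a neighbour of $s$. The four vertices are distinct. Besides $ss'$ and $tt'$, they can span only the edges $s't$ and $s't'$.

Take the doubled network from the proof of Theorem 1(iii) for the scheme

$$\Lambda_1^+=\{3,4\},\qquad\Lambda_2^+=\{1,2\},\qquad\Lambda_1^-=\Lambda_2^-=\{0\}.$$

Here $\alpha=3$ and $\beta=1$. The only sink of commodity 1 is its pin, and every edge at that pin has length 3.

Map the sources of commodity 1 to $s$ and its sink to $s'$. Map the sources of commodity 2 to $t$ and its sink to $t'$. This gives a network with pattern $H_0$ and weights in $\{0,1,2,3,4\}$.

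Any newly admitted path joins the sink of commodity 1 to a terminal of commodity 2. Its weight is at most 2, and its length is at least 3. Every previously admitted path has weight at most its length.

Hence $\sum_e\operatorname{len}(e)$ remains an upper bound for (1), and a multiflow attaining it uses no new path. The optimal solutions are therefore those of the two-commodity problem. An integer one exists exactly when the formula is satisfiable. •
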